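# Notions of approximate optimality that admit a multiplier rule for composed convex problems with Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the measures of approximate optimality for which the problems $\inf(f+g\circ h)$ with convex Lipschitz data admit necessary and sufficient multiplier conditions, uniformly for bounded Lipschitz constants. The measure is only assumed to vanish exactly at minimizers. Up to equivalence there are four: exact optimality, the error in the objective value, the least norm of a subgradient, and the test for a small $\varepsilon$-subgradient used in bundle methods. Under an unboundedness assumption we also find all measures for which the conditions hold up to a constant factor. Under unboundedness and semicontinuity assumptions we find those for which they hold without loss. It follows that, on convex Lipschitz functions and subject to natural normalizations, the chain rule determines the $\varepsilon$-subdifferential up to a rescaling of $\varepsilon$.

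**Key Words.** composed convex functions, $\varepsilon$-subdifferential, $\varepsilon$-optimality conditions, approximate solutions, stopping criteria

## 1 Introduction

An algorithm returns a nearly optimal point, and there are many ways of saying what "nearly" means. One may ask for a value close to the infimum, for a small subgradient, or for a nearby solution. Bundle methods ask for a small $\varepsilon$-subgradient with small $\varepsilon$ (see [8, 12]). Whichever notion is chosen, one wants optimality conditions for it, which recognize an approximate solution from the individual functions in the problem by means of multipliers.

For the first notion such conditions come from the calculus of $\varepsilon$-subdifferentials [14, 16]. Boţ, Hodrea and Wanka [3, Theorem 4] proved the following for composed convex problems, under a closedness condition. A point $x$ is $\varepsilon$-optimal for $f+g\circ h$ if and only if there are multipliers $\lambda,x^*$ and a splitting $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$ such that $x$ is $\varepsilon_1$-optimal for $f-x^*$, $x$ is $\varepsilon_2$-optimal for $\lambda h+x^*$, and $h(x)$ is $\varepsilon_3$-optimal for $g-\lambda$. The underlying calculus has since been developed further [5, 15]. Other notions of approximate solution have been treated one at a time [1, 7, 11, 13].

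The statement from [3] makes sense for every notion of approximate solution, and we ask for which notions it is true. We prove that exactly four notions satisfy it uniformly on convex data with bounded Lipschitz constants. No formula, continuity, monotonicity or invariance is presupposed. That the four notions work is an easy consequence of [3]. Our contribution is the converse.

Recovering an operation from its calculus is a known theme; see [2] for the derivative and [10] for subdifferentials of nonconvex functions. We know of no earlier classification of notions of approximate optimality.

Section 2 contains the definitions and the easy direction. Section 3 contains the classification and two quantitative versions, which need mild additional assumptions. In Section 4 we characterize the $\varepsilon$-subdifferential, show that nonlinear inner mappings are indispensable, examine some familiar notions, and treat weakly convex functions.

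## 2 Preliminary notions and results

We fix a class $\mathcal X$ of real normed spaces which contains $\mathbb R$ and, with each $X$, the space $X\times\mathbb R$ normed by $(\|y\|^2+s^2)^{1/2}$. The Euclidean spaces, the Hilbert spaces and the Banach spaces are such classes. All spaces below belong to $\mathcal X$. By $\mathcal L(X)$ we denote the set of convex Lipschitz functions $f:X\to\mathbb R$, by $f^*$ the conjugate of $f$, and by
$$\partial_\varepsilon f(x)=\{v\in X^*: f(y)-f(x)\ge\langle v,y-x\rangle-\varepsilon\ \ \forall y\in X\}$$
its $\varepsilon$-subdifferential. We put $\partial f=\partial_0f$, $\infty\cdot0=0$ and $t/\infty=0$ for real $t$.

Let $K\subseteq Y$ be a closed convex cone and $K^*$ the cone of continuous linear functionals that are nonnegative on $K$. A function $g$ is *$K$-increasing* if $g(u+u')\ge g(u)$ whenever $u'\in K$. A mapping $h:X\to Y$ is *$K$-convex* if $th(y)+(1-t)h(z)-h(ty+(1-t)z)\in K$ for all $y,z\in X$ and $t\in[0,1]$. We write $\lambda h=\langle\lambda,h(\cdot)\rangle$.

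A *composed problem* $P$ consists of such a cone $K$, a function $f\in\mathcal L(X)$, a $K$-increasing $g\in\mathcal L(Y)$, a nonexpansive $K$-convex mapping $h:X\to Y$, and a point $x\in X$. Nonexpansiveness is a normalization, since a $B$-Lipschitz $h$ can be replaced by $h/B$ and $g$ by $g(B\,\cdot)$. A *multiplier* is a pair $(\lambda,x^*)\in K^*\times X^*$.

**Definition 1** An *optimality measure* assigns to all $X\in\mathcal X$, $f\in\mathcal L(X)$ and $x\in X$ a number $\mu(f,x)\in[0,\infty]$ which is zero if and only if $x$ minimizes $f$. Two measures are *equivalent* if they tend to zero along the same sequences $(f_k,x_k)$ with $\sup_k\operatorname{Lip}f_k<\infty$.

Spaces and cones may vary along sequences. We put $\mu(P)=\mu(f+g\circ h,x)$ and define the *residual*
$$R(P;\lambda,x^*)=\mu(f-x^*,x)+\mu(\lambda h+x^*,x)+\mu(g-\lambda,h(x)).$$

**Definition 2** The measure $\mu$ satisfies the *multiplier rule* $(MR)$ if, for every sequence $(P_k)$ with $\sup_k(\operatorname{Lip}f_k+\operatorname{Lip}g_k)<\infty$,
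$$\mu(P_k)\to0\iff R(P_k;\lambda_k,x_k^*)\to0\ \text{ for some bounded sequence of multipliers.}$$
It satisfies $(MR_C)$, where $C\ge1$, if for every $P$
$$C^{-1}\mu(P)\le\inf_{\lambda,x^*}R(P;\lambda,x^*)\le C\mu(P).$$

By [3, Theorem 2], the formula
$$\partial_\varepsilon(f+g\circ h)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2,\varepsilon_3\ge0\\ \varepsilon_1+\varepsilon_2+\varepsilon_3=\varepsilon}}\ \bigcup_{\lambda\in K^*\cap\partial_{\varepsilon_3}g(h(x))}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}(\lambda h)(x)\big)\tag{1}$$
holds for all $\varepsilon\ge0$ if the set $\operatorname{epi}f^*+\bigcup_{\lambda\in K^*}(\operatorname{epi}(\lambda h)^*+(0,g^*(\lambda)))$ is weak* closed. For our data this is automatic. Indeed, the set is the projection onto $(p^*,r)$ of the weak* closed set
$$\{(\lambda,x^*,p^*,r):\lambda\in K^*,\ g^*(\lambda)+f^*(x^*)+(\lambda h)^*(p^*-x^*)\le r\},$$
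on which $\lambda$ and $x^*$ stay in weak* compact balls.

Further, let
$$\Sigma(f,x)=\{(\varepsilon,\delta)\in\mathbb R_+^2: f(y)\ge f(x)-\varepsilon-\delta\|y-x\|\ \ \forall y\in X\}.$$
Formula (1), applied to $f+\delta\|\cdot-x\|$, gives
$$(\varepsilon,\delta)\in\Sigma(f,x)\iff \|v\|\le\delta\ \text{ for some }v\in\partial_\varepsilon f(x).\tag{2}$$

A *gauge* is a nondecreasing function $\alpha:[0,\infty)\to[0,\infty]$ which vanishes exactly at $0$. It is *doubling* if $\alpha(2t)\le D\alpha(t)$ for some real $D\ge1$ and all $t$. Two gauges define the optimality measure
$$\nu_{\alpha,\beta}(f,x)=\inf\{\alpha(\varepsilon)+\beta(\delta):(\varepsilon,\delta)\in\Sigma(f,x)\}.$$
For $\alpha(t)=ct$ and $\beta(t)=dt$, with $c,d\in(0,\infty]$, we write $\nu_{c,d}$. Then
$$\nu_{1,\infty}(f,x)=f(x)-\inf f,\qquad \nu_{\infty,1}(f,x)=\min_{v\in\partial f(x)}\|v\|,$$
and $\nu_{\infty,\infty}$ is infinite except at minimizers. For $0<r<\infty$, Fenchel duality gives
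$$\nu_{1,r}(f,x)=f(x)-\inf_{\|y-x\|\le r}f(y).$$
By (2), $\nu_{1,1}$ expresses the stopping test of bundle methods.

**Lemma 1** *If $\alpha,\beta$ are doubling gauges, then $\nu_{\alpha,\beta}$ satisfies $(MR)$, and $(MR_C)$ for some $C$. If $\alpha(t)=ct$ with $c\in(0,\infty]$ and $\beta$ is a subadditive gauge, it satisfies $(MR_1)$.*

**Proof.** Adding the defining inequalities and using that $h$ is nonexpansive, we get for every multiplier
$$\Sigma(f-x^*,x)+\Sigma(\lambda h+x^*,x)+\Sigma(g-\lambda,h(x))\subseteq\Sigma(f+g\circ h,x).$$
Hence $\nu_{\alpha,\beta}(P)\le D^2R$, where $D$ is a common doubling constant. In the second case $\nu_{\alpha,\beta}(P)\le R$.

Conversely, let $(\varepsilon,\delta)\in\Sigma(f+g\circ h,x)$. By (1) and (2) there are a splitting $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$ and a multiplier such that $(\varepsilon_1,0)$, $(\varepsilon_2,\delta)$ and $(\varepsilon_3,0)$ belong to the three respective sets on the left. Then $\|x^*\|\le\operatorname{Lip}f$, $\|\lambda\|\le\operatorname{Lip}g$ and $R\le\sum_i\alpha(\varepsilon_i)+\beta(\delta)$. The sum is at most $3\alpha(\varepsilon)$, and it equals $\alpha(\varepsilon)$ in the second case. $\square$

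## 3 The general case

In Lemmas 2–5, $\mu$ is an optimality measure which satisfies $(MR)$ or $(MR_C)$. To treat both cases together we write $U\preceq W$ with the following meaning.

- Under $(MR)$: $U\to0$ along every sequence of data for which $W\to0$ and the Lipschitz constants, the multipliers and the slope parameters $a,a',A,L,\kappa,\delta$ remain bounded.
- Under $(MR_C)$: $U\le C^nW$ for an absolute constant $n$. In particular, $U\le W$ if $C=1$.

This relation is transitive and is preserved by sums and minima. It may be verified separately in finitely many cases, since a sequence splits into the corresponding subsequences.

**Lemma 2**

*(a) If $g,h$ are as in a composed problem, then $\mu(g\circ h,x)\preceq\mu(g,h(x))$. In particular this holds for every $g\in\mathcal L(Y)$ and every nonexpansive affine $h$.*

*(b) If $f_1,f_2\in\mathcal L(X)$ and $f_1-f_1(x)\ge f_2-f_2(x)$, then $\mu(f_1,x)\preceq\mu(f_2,x)$.*

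*(c) If $f_1,f_2\in\mathcal L(X)$, then $\mu(f_1+f_2,x)\preceq\mu(f_1,x)+\mu(f_2,x)$.*

**Proof.** We use $\mu(P)\preceq R(P;\lambda,0)$.

(a) Take $f=0$ and $\lambda=0$. For affine $h$ take $K=\{0\}$.

(b) Let $B=1+\operatorname{Lip}f_1+\operatorname{Lip}f_2$, $f=0$, $K=\mathbb R_+^2$, $h=(f_1,f_2)/B$ and
$$g(u)=\max\{Bu_1,\ Bu_2+f_1(x)-f_2(x)\}.$$
Then $g\circ h=f_1$. For $\lambda=(0,B)$ we have $\lambda h=f_2$, and $h(x)$ minimizes $g-\lambda$.

(c) With the same $B$, take $f=f_1$, $K=\mathbb R_+$, $h=f_2/B$, $g(u)=Bu$ and $\lambda=B$. $\square$

We shall show that $\mu$ is controlled by its values on two families of functions of a real variable $t$. For $a,\gamma\ge0$ put
$$\ell(a)=\mu(at,0),\qquad w(a,\gamma)=\mu(\max\{at,-\gamma\},0).$$
For $a'\le a$, $\gamma'\le\gamma$ and $0\le q\le1$, Lemma 2 yields
$$\ell(a')\preceq\mu(\pm at,0),\qquad w(a',\gamma')\preceq w(a,\gamma),\tag{3}$$
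$$\ell(a)\preceq\ell(qa)+\ell((1-q)a),\qquad w(a,\gamma)\preceq w(qa,q\gamma)+w((1-q)a,(1-q)\gamma).\tag{4}$$

**Lemma 3** *If $f\in\mathcal L(X)$, $L>0$, $L\ge\operatorname{Lip}f$ and $(\varepsilon,\delta)\in\Sigma(f,x)$, then $\mu(f,x)\preceq w(2L,\varepsilon)+\ell(\delta)$.*

**Proof.** Choose $v$ as in (2); then also $\|v\|\le L$. The function $\varphi=f-f(x)-\langle v,\cdot-x\rangle$ is $2L$-Lipschitz, vanishes at $x$, and is at least $-\varepsilon$. It is therefore the composition of the increasing function $\max\{2Lt,-\varepsilon\}$ with the nonexpansive convex function $\varphi/(2L)$. The function $\langle v,\cdot-x\rangle$ is the composition of $\delta t$ with a nonexpansive affine function vanishing at $x$. Now apply Lemma 2. $\square$

The next lemma is the main step. We add a variable to the problem in such a way that every multiplier exposes a function from one of the two families.

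**Lemma 4** *Fix $\eta\in(0,1/2)$ and put $\theta=1-2\eta$. Let $0<a\le L$, $r>0$, $\gamma=ar$, $\kappa\ge0$ and*
$$V_\kappa(t)=\max\{-Lt,\ -at,\ \kappa(t-r)-\gamma\}.$$
*Then for every $A>0$*
$$\min\Big\{w\Big(\frac{\theta Aa}{a+\kappa},\theta\gamma\Big),\ \ell(\eta a)\Big\}\preceq\mu(V_\kappa,0).\tag{5}$$

**Proof.** Put $M=(a+\kappa)r$ and define on $\mathbb R^2$
$$h_1(t,s)=-Lt,\qquad h_2(t,s)=-at,\qquad h_3(t,s)=\kappa t+\max\{As,-M\}.$$
With $B=2(L+\kappa+A)$, let $P$ be the composed problem at the origin given by
$$f=0,\qquad K=\mathbb R^3_+,\qquad h=(h_1,h_2,h_3)/B,\qquad g(u)=B\max\{u_1,u_2,u_3\}.$$
We have $h(0,0)=0$ and $(g\circ h)(t,s)\ge V_\kappa(t)$, with equality at the origin. Thus $\mu(P)\preceq\mu(V_\kappa,0)$ by Lemma 2. By the multiplier rule it suffices to show that the left side of (5) is $\preceq R(P;\lambda,x^*)$ for an arbitrary multiplier.

Write $\lambda=B(p_1,p_2,p_3)$ with $p_i\ge0$, and let $\sigma=p_1+p_2+p_3$. Lemma 2(c) gives
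$$\mu(\lambda h,0)+\mu(g-\lambda,0)\preceq R.$$
In each of the following cases we restrict one of these two functions to a line, and then use Lemma 2(a) and (3).

(i) Let $\sigma\le1-\eta$. On the line $t(1,1,1)/\sqrt3$ the function $g-\lambda$ is linear with slope $B(1-\sigma)/\sqrt3\ge\eta a$. Hence $\ell(\eta a)\preceq R$.

(ii) Let $\sigma>1-\eta$ and $(a+\kappa)p_3\le\theta a$. On the line $s=0$ the function $\lambda h$ is linear with slope
$$-Lp_1-ap_2+\kappa p_3\le-a\sigma+(a+\kappa)p_3\le-\eta a.$$
Again $\ell(\eta a)\preceq R$.

(iii) Let $(a+\kappa)p_3>\theta a$. On the line $t=0$ we have $\lambda h=\max\{p_3As,-p_3M\}$, where $p_3A>\theta Aa/(a+\kappa)$ and $p_3M>\theta\gamma$. Hence the first entry of the minimum is $\preceq R$. $\square$

**Lemma 5** *Let $f\in\mathcal L(X)$ and $L\ge\operatorname{Lip}f$. Suppose that $\gamma=f(x)-f(y)>0$, and put $a=\gamma/\|y-x\|$. Then, with $\eta,\theta$ as above and for every $A>0$,*
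$$\min\Big\{w\Big(\frac{\theta Aa}{a+L},\theta\gamma\Big),\ \ell(\eta a)\Big\}\preceq\mu(f,x),\tag{6}$$
$$\min\{w(A,\gamma),\ \ell(a)\}\preceq16\,\mu(f,x).\tag{7}$$

**Proof.** Let $r=\|y-x\|$. We have $f(x+t(y-x)/r)-f(x)\le V_L(t)$, by convexity on $[0,r]$ and by the Lipschitz property elsewhere. Hence $\mu(V_L,0)\preceq\mu(f,x)$, and (6) follows from (5).

For $\eta=1/4$, relations (4) and (5) give
$$\min\{w(Aa/(a+\kappa),\gamma),\ \ell(a)\}\preceq4\mu(V_\kappa,0).$$
We use this twice. With $\kappa=L$ and $a+L$ in place of $A$, it gives $\min\{w(a,\gamma),\ell(a)\}\preceq4\mu(f,x)$. With $\kappa=0$ it gives $\min\{w(A,\gamma),\ell(a)\}\preceq4w(a,\gamma)$, because $V_0(t)\ge\max\{-at,-\gamma\}$. Therefore
$$\min\{w(A,\gamma),\ell(a)\}\preceq4\min\{w(a,\gamma),\ell(a)\}\preceq16\mu(f,x).\qquad\square$$

We can now prove the main result.

**Theorem 1** *An optimality measure on convex Lipschitz functions satisfies $(MR)$ if and only if it is equivalent to one of*
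$$\nu_{\infty,\infty},\qquad\nu_{1,\infty},\qquad\nu_{\infty,1},\qquad\nu_{1,1}.$$
*These four measures are pairwise inequivalent.*

**Proof.** "$\Leftarrow$" Equivalence preserves $(MR)$, so this follows from Lemma 1.

"$\Rightarrow$" We first find $c,d\in\{1,\infty\}$ such that, for nonnegative sequences with $(a_k)$ bounded,
$$w(1,\gamma_k)\to0\iff c\gamma_k\to0,\qquad \ell(a_k)\to0\iff da_k\to0.\tag{8}$$
If $w(1,\gamma_k)\to0$, then $\gamma_k\to0$. Otherwise (3) would give $w(1,\gamma)=0$ for some $\gamma>0$, contrary to Definition 1.

If $\inf_{\gamma>0}w(1,\gamma)>0$, the first equivalence holds with $c=\infty$. If not, choose $\gamma_j'>0$ with $w(1,\gamma'_j)\to0$. For any sequence $\gamma_k\to0$ there are indices $j(k)\to\infty$ with $\gamma_k\le\gamma'_{j(k)}$ for large $k$. So $w(1,\gamma_k)\to0$ by (3), and we can take $c=1$. The same argument applied to $\ell$ gives $d$.

Now let $(f_k,x_k)$ be a sequence with $\operatorname{Lip}f_k\le L=2^m$, where $m\in\mathbb N$.

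Suppose that $\nu_{c,d}(f_k,x_k)\to0$. Choose $(\varepsilon_k,\delta_k)\in\Sigma(f_k,x_k)$ with $c\varepsilon_k+d\delta_k\to0$. By (8) and $m+1$ applications of (4), we get $w(2L,\varepsilon_k)+\ell(\delta_k)\to0$. Lemma 3 gives $\mu(f_k,x_k)\to0$.

Suppose that $\mu(f_k,x_k)\to0$, and put
$$\pi_k=\sup\Big\{\min\Big\{c\gamma,\frac{d\gamma}{\|y-x_k\|}\Big\}:\ \gamma=f_k(x_k)-f_k(y)>0\Big\},$$
where the supremum is over $y$ and $\sup\emptyset=0$. If $\pi_k\not\to0$, we can choose points $y_k$ along a subsequence so that the corresponding numbers $c\gamma_k$ and $da_k$ stay away from zero. But $\min\{w(1,\gamma_k),\ell(a_k)\}\to0$ by (7), which contradicts (8) along a further subsequence. Thus $\pi_k\to0$.

When $\pi_k$ is finite, its definition gives $(\pi_k/c,\pi_k/d)\in\Sigma(f_k,x_k)$. Hence $\nu_{c,d}(f_k,x_k)\le2\pi_k\to0$, and $\mu$ is equivalent to $\nu_{c,d}$.

Finally, consider at the point $0$ the functions
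$$u_k(t)=\max\{t,-1/k\},\qquad z_k(t)=t/k.\tag{9}$$
We have $\nu_{c,d}(u_k,0)\to0$ exactly when $c=1$, and $\nu_{c,d}(z_k,0)\to0$ exactly when $d=1$. So the four measures are inequivalent. $\square$

Next we take rates into account. A quantity that takes the value $\infty$ counts as unbounded.

**Theorem 2** *Let the optimality measure $\mu$ be unbounded on the pairs $(f,x)$ with $f$ bounded below. Then $\mu$ satisfies $(MR_C)$ for some $C$ if and only if there are doubling gauges $\alpha,\beta$ and a constant $C'\ge1$ such that*
$$\nu_{\alpha,\beta}/C'\le\mu\le C'\nu_{\alpha,\beta}.$$

**Proof.** "$\Leftarrow$" This follows from Lemma 1.

"$\Rightarrow$" Define
$$\alpha(\gamma)=\sup\{w(A,\gamma'):A>0,\ 0\le\gamma'\le\gamma\},\qquad\beta(\delta)=\sup_{0\le a\le\delta}\ell(a).\tag{10}$$
These are gauges, and they are doubling by (4). Lemma 3 gives $\mu\preceq\nu_{\alpha,\beta}$. In particular, for $f$ bounded below, $\mu(f,x)\preceq\alpha(f(x)-\inf f)$ and $\mu(f,x)\preceq\beta(\operatorname{Lip}f)$. So both gauges are unbounded.

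By (3) and (7) there is a constant $C_1$, depending only on $C$, such that
$$\min\{\alpha(\gamma),\ \beta(\gamma/\|y-x\|)\}\le m:=C_1\mu(f,x)$$
whenever $\gamma=f(x)-f(y)>0$. We may assume $m<\infty$. Then $\varepsilon=\sup\{t:\alpha(t)\le m\}$ and $\delta=\sup\{t:\beta(t)\le m\}$ are finite. Every such $y$ satisfies $\gamma\le\varepsilon$ or $\gamma\le\delta\|y-x\|$, so $(\varepsilon,\delta)\in\Sigma(f,x)$. With a common doubling constant $D$ we obtain
$$\nu_{\alpha,\beta}(f,x)\le D\alpha(\varepsilon/2)+D\beta(\delta/2)\le2Dm.\qquad\square$$

The optimality conditions of [3] involve no loss at all. The next theorem describes the measures with this property.

**Theorem 3** *Let $\mu$ be an optimality measure for which $\ell(a)=\mu(at,0)$ is unbounded and lower semicontinuous on $[0,\infty)$. Then $\mu$ satisfies $(MR_1)$ if and only if $\ell$ is a subadditive gauge and there is $c\in(0,\infty]$ such that, for all $f$ and $x$,*
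$$\mu(f,x)=\inf\{c\varepsilon+\ell(\|v\|):\ \varepsilon\ge0,\ v\in\partial_\varepsilon f(x)\}.$$

**Proof.** "$\Leftarrow$" This follows from Lemma 1 and (2).

"$\Rightarrow$" The relation $\preceq$ now means $\le$. Let $\alpha$ be as in (10). By (3) and (4), $\ell$ and $\alpha$ are subadditive gauges, and $\alpha(\gamma)=\lim_{A\to\infty}w(A,\gamma)$. Lemma 3 gives $\mu\le\nu_{\alpha,\ell}$. Letting $A\to\infty$ in (6), we get, in the notation of Lemma 5,
$$\min\{\alpha(\theta\gamma),\ \ell(\eta a)\}\le\mu(f,x).\tag{11}$$

*Step 1.* For $\varphi\in\mathcal L(X)$ and $\gamma>0$ put $\varphi_A(y,s)=\varphi(y)+\max\{As,-\gamma\}$. We claim that
$$S:=\sup_{A>0}\mu(\varphi_A,(x,0))\ge\mu(\varphi,x)+\alpha(\gamma')\qquad(0\le\gamma'<\gamma).\tag{12}$$
Assume $S<\infty$. Write $\varphi_A=f+g\circ h$ with $f(y,s)=\varphi(y)$, $h(y,s)=s$, $K=\{0\}$ and $g(u)=\max\{Au,-\gamma\}$. For $A\ge1$, $(MR_1)$ and Lemma 2(c) provide $\lambda_A\in\mathbb R$ with
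$$\mu(\varphi(y)+\lambda_As,(x,0))+\mu(g-\lambda_A,0)\le S+1/A.$$
Restriction to $s=0$ shows that the first term is at least $\mu(\varphi,x)$. Restriction to $y=x$ shows that it is at least $\ell(|\lambda_A|)$, so the numbers $\lambda_A$ are bounded.

From $0$ to $-\gamma/A$ the function $g-\lambda_A$ decreases by $\gamma(1-\lambda_A/A)$, at the rate $A-\lambda_A$. Fix $\eta$ with $\theta\gamma>\gamma'$. For large $A$ we have $\ell(\eta(A-\lambda_A))>S+1$ and $\theta\gamma(1-\lambda_A/A)\ge\gamma'$. Then (11) gives $\mu(g-\lambda_A,0)\ge\alpha(\gamma')$. Letting $A\to\infty$ proves (12).

*Step 2.* We show that $\alpha$ is linear. Apply (12) to $\varphi(t)=\max\{A't,-\gamma_0\}$ at $x=0$. Here $S\le\alpha(\gamma_0+\gamma)$, because $\mu\le\nu_{\alpha,\ell}$. Letting $A'\to\infty$ gives $\alpha(\gamma_0)+\alpha(\gamma')\le\alpha(\gamma_0+\gamma)$. By induction, $n\alpha(\gamma')\le\alpha(n\gamma)$ whenever $\gamma'<\gamma$.

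Let $\gamma_1,\gamma_2>0$, and let $m,n$ be positive integers with $n\gamma_1<m\gamma_2$. Then
$$n\alpha(\gamma_1)\le\alpha(m\gamma_2)\le m\alpha(\gamma_2).$$
Hence $\alpha(\gamma_1)/\gamma_1\le\alpha(\gamma_2)/\gamma_2$. By symmetry, $\alpha(\gamma)=c\gamma$ for some $c\in(0,\infty]$.

*Step 3.* It remains to prove $\nu_{\alpha,\ell}(f,x)\le m:=\mu(f,x)$, where we may assume $m<\infty$. By Lemma 2 we may also assume $x=0$ and $f(0)=0$. Put $L=1+\operatorname{Lip}f$ and, for $k\ge1$,
$$E_k=\{(v,e)\in X^*\times\mathbb R:\ \|v\|\le L,\ e\le2Lk,\ \langle v,z\rangle-e\le f(z)\text{ for }\|z\|\le k\}.$$
This set is convex and weak* compact, and $e\ge0$ on it. Let
$$G_k(y,\tau)=\max_{(v,e)\in E_k}(\langle v,y\rangle+e\tau).$$

We claim that $E_k\neq\emptyset$ and $G_k(y,-1)\ge f(y)$. The function $f_k(y)=\inf_{\|z\|\le k}\{f(z)+L\|y-z\|\}$ is convex and $L$-Lipschitz, majorizes $f$, and equals $f$ on the ball of radius $k$. Take $v\in\partial f_k(y)$ and $e=\sup_{\|z\|\le k}(\langle v,z\rangle-f(z))$. Then $(v,e)\in E_k$ and $\langle v,y\rangle-e\ge f_k(y)\ge f(y)$, as claimed.

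In $Y=X\times\mathbb R\times\mathbb R$ consider the cone
$$K=\{(y,\tau,u):\langle v,y\rangle+e\tau+u\ge0\ \ \forall(v,e)\in E_k\}.$$
By compactness of $E_k$ and the bipolar theorem, $K^*=\mathbb R_+(E_k\times\{1\})$. Put
$$g(y,\tau,u)=k(G_k(y,\tau)+u),\qquad h(y,s)=\tfrac1k\big(y,\max\{ks,-1\},0\big).$$
The function $g$ is convex, Lipschitz and $K$-increasing. The mapping $h$ is nonexpansive, and it is $K$-convex because $(0,1,0)\in K$. Moreover, $(g\circ h)(y,s)\ge G_k(y,-1)\ge f(y)$ and $(g\circ h)(0,0)=0$. Hence $\mu(g\circ h,0)\le m$.

By $(MR_1)$ and Lemma 2(c) there is $\lambda=k\sigma_k(v_k,e_k,1)$, with $\sigma_k\ge0$ and $(v_k,e_k)\in E_k$, such that
$$\mu(\lambda h,0)+\mu(g-\lambda,0)\le m+1/k.$$
On the $u$-axis, $g-\lambda$ equals $k(1-\sigma_k)u$. Thus $\ell(k|1-\sigma_k|)\le m+1$, and $\sigma_k\to1$.

Pass to a subsequence with $\|v_k\|\to\delta$ and $e_k\to\varepsilon\in[0,\infty]$. Let $0\le\delta'<\delta$, or $\delta'=0$ if $\delta=0$. For large $k$ there is $y_k$ with $\|y_k\|\le1$ and $\sigma_k\langle v_k,y_k\rangle=\delta'$. Since
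$$(\lambda h)(y,s)=\sigma_k\langle v_k,y\rangle+\max\{k\sigma_ke_ks,\,-\sigma_ke_k\},$$
composition with $t\mapsto(ty_k,0)$ gives $\ell(\delta')\le m$ in the limit.

If $\varepsilon>0$, fix $0\le\gamma'<\gamma<\varepsilon$ and $A>0$. For large $k$ the mapping $(t,s)\mapsto(ty_k,As/(k\sigma_ke_k))$ is nonexpansive. The composition of $\lambda h$ with it is majorized by $\delta't+\max\{As,-\gamma\}$, with equality at the origin. By Lemma 2 and a passage to the limit, the latter function has measure at most $m$ at the origin. As $A$ is arbitrary, (12) yields $\ell(\delta')+c\gamma'\le m$.

In both cases it follows that $\varepsilon<\infty$ and, by lower semicontinuity, that $c\varepsilon+\ell(\delta)\le m$. Finally, $f(z)\ge-e_k-\|v_k\|\|z\|$ for $k\ge\|z\|$, so $(\varepsilon,\delta)\in\Sigma(f,0)$. $\square$

**Remark 1** Suppose that $\mu(qf,x)=q\mu(f,x)$ for all $q>0$. Then $\ell(a)=da$ with $d\in(0,\infty]$, and the assumptions on $\ell$ hold automatically. So the positively homogeneous measures with $(MR_1)$ are exactly the measures $\nu_{c,d}$. These are the multiples of the best decrease of $f$ on a ball of fixed radius, together with their limiting cases.

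## 4 Special cases

### 4.1 The $\varepsilon$-subdifferential

We first read (1) as an equation whose unknown is the subdifferential.

**Theorem 4** *Let sets $D_\varepsilon f(x)\subseteq X^*$ be given for all $X\in\mathcal X$, $f\in\mathcal L(X)$, $x\in X$ and $\varepsilon\ge0$. Suppose that*

*(i) $D_0f=\partial f$ and $D_\varepsilon f(x)=\bigcap_{\varepsilon'>\varepsilon}D_{\varepsilon'}f(x)$;*

*(ii) $D_\varepsilon v(x)=\{v\}$ for every $v\in X^*$;*

*(iii) formula (1) holds with $D$ in place of $\partial$ for every composed problem and every $\varepsilon\ge0$.*

*Then there is $q\in[0,\infty)$ such that $D_\varepsilon f(x)=\partial_{q\varepsilon}f(x)$ for all $f$, $x$ and $\varepsilon$.*

**Proof.** By (i) the sets increase with $\varepsilon$. Apply (iii) with $Y=X$, $K=\{0\}$, $h=\operatorname{id}$ and $g=v\in X^*$. Together with (ii) this gives $D_\varepsilon(f+v)(x)=D_\varepsilon f(x)+v$.

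Put $\mu(f,x)=\inf\{\varepsilon:0\in D_\varepsilon f(x)\}$, with $\inf\emptyset=\infty$. By (i) this is an optimality measure, and
$$v\in D_\varepsilon f(x)\iff\mu(f-v,x)\le\varepsilon.$$
Hence (iii) implies that $\mu(P)\le\varepsilon$ if and only if some multiplier has residual at most $\varepsilon$. So $(MR_1)$ holds. By (ii), $\ell(a)=\infty$ for $a>0$. Theorem 3 gives $\mu=\nu_{c,\infty}$, and the assertion follows with $q=1/c$. $\square$

### 4.2 Composition with a linear operator

Theorem 1 fails if the rule is required only for linear $h$. For $0<\omega<1$ define
$$T_xf(z)=\omega f'(x;z)+(1-\omega)(f(x+z)-f(x)),\qquad\mu_\omega(f,x)=-\inf T_xf,$$
where $f'(x;z)$ is the directional derivative. Related additive transformations of convex functions are studied in [9].

**Theorem 5** *Each $\mu_\omega$ is an optimality measure which satisfies $(MR)$ and $(MR_1)$ for the composed problems with linear $h$. These measures are pairwise inequivalent, and none is equivalent to a measure from Theorem 1.*

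**Proof.** The convex function $T_xf$ vanishes at $0$ and has directional derivative $f'(x;\cdot)$ there. So $\mu_\omega$ is an optimality measure. The transformation is additive, fixes linear functions, preserves $K$-monotonicity and does not increase Lipschitz constants. For linear $h$ we have
$$T_x(f+g\circ h)=T_xf+(T_{h(x)}g)\circ h.$$
Since $\mu_\omega(f,x)=\nu_{1,\infty}(T_xf,0)$, both rules follow from Lemma 1.

The measure $\mu_\omega$ is infinite on both sequences in (9), so among the four measures only $\nu_{\infty,\infty}$ could be equivalent to it. For $N>0$ let
$$f_k(t)=\max\{t,\ -N(t+1/k)-1/k\}.$$
Then $\mu_\omega(f_k,0)=1/k$ if $N\ge\omega/(1-\omega)$, and $\mu_\omega(f_k,0)=\infty$ otherwise. This excludes $\nu_{\infty,\infty}$ and separates different values of $\omega$. $\square$

### 4.3 Some familiar notions

Let $\mathcal X$ be the class of Euclidean spaces. By Fenchel duality, the proximal decrease $f(x)-\min(f+\frac12\|\cdot-x\|^2)$ equals $\nu_{\alpha,\beta}(f,x)$ with $\alpha(t)=t$ and $\beta(t)=t^2/2$. It therefore satisfies $(MR)$.

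The three measures below do not. In each case the sequences (9) leave one candidate in Theorem 1, and a third sequence, also taken at the point $0$, excludes it.

(a) The *distance to the set of minimizers* tends to zero on $(u_k)$ and is infinite on $(z_k)$. The candidate is $\nu_{1,\infty}$. For $\max\{t,-1\}/k$ the distance is $1$, while $\nu_{1,\infty}=1/k$.

(b) Loridan's *regular approximate solutions* [13] correspond to $\max\{\nu_{1,\infty},\nu_{\infty,1}^2\}$. This measure tends to zero on neither sequence in (9), so the candidate is $\nu_{\infty,\infty}$. For $\max\{t,-1\}/k$, however, it equals $1/k$.

(c) The *enlargement* of $\partial f$ from [4] leads to the measure $\sup\{\langle y^*,x-y\rangle:y\in X,\ y^*\in\partial f(y)\}$. It is at most $\nu_{1,\infty}$ and is infinite on $(z_k)$, so the candidate is $\nu_{1,\infty}$. Let $f_k(t)=-t/k$ for $t\le0$ and $f_k(t)=-\log(1+t)/k$ for $t\ge0$. The measure equals $1/k$, although $\inf f_k=-\infty$.

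### 4.4 Weakly convex functions

Let $\mathcal X$ consist of Hilbert spaces. Call $f$ *$\rho$-weakly convex* if $f+\rho\|\cdot\|^2$ is convex, and put $\partial f(x)=\partial(f+\rho\|\cdot-x\|^2)(x)$. A *stationarity measure* assigns values in $[0,\infty]$ to weakly convex Lipschitz functions and points, and vanishes exactly when $0\in\partial f(x)$.

In a composed problem we now allow $f$ to be $\rho$-weakly convex. We replace the $K$-convexity of $h$ by the requirement that $\lambda h$ be $\rho\|\lambda\|$-weakly convex for all $\lambda\in K^*$. Then $g\circ h=\sup_{\lambda\in\operatorname{dom}g^*}(\lambda h-g^*(\lambda))$ is weakly convex, because $\operatorname{dom}g^*$ is a bounded subset of $K^*$. We require $(MR)$ along sequences in which $\rho$ is bounded as well.

**Theorem 6** *Let a stationarity measure $\mu$ satisfy $(MR)$ in this sense. Then one of the conditions below, depending only on $\mu$, is equivalent to $\mu(f_k,x_k)\to0$ for all $L,\rho>0$ and all sequences $(f_k,x_k)$ with $f_k$ $L$-Lipschitz and $\rho$-weakly convex:*

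*(i) $0\in\partial f_k(x_k)$ for all large $k$;*

*(ii) $\operatorname{dist}(0,\partial f_k(x_k))\to0$;*

*(iii) $\|x_k-\hat x_k\|\to0$, where $\hat x_k$ minimizes $\psi_k=f_k+2\rho\|\cdot-x_k\|^2$.*

Condition (iii) is the Moreau envelope criterion used in [6].

**Proof.** Let $U_k$ be the closed unit ball around $x_k$ and $L'=L+4\rho$. Define
$$\varphi_k(y)=\inf_{z\in U_k}\{\psi_k(z)+L'\|y-z\|\},\qquad q_k(y)=6L'\Big(\sqrt{1+\|y-x_k\|^2}-1\Big).$$
The function $\varphi_k$ is convex and $L'$-Lipschitz, and it equals $\psi_k$ on $U_k$. With $t=\|y-x_k\|$ we have
$$0\le\varphi_k(y)-f_k(y)\le2L'\min\{t,t^2\}\le q_k(y).$$
The functions $-q_k$ are uniformly Lipschitz, uniformly weakly convex and stationary at $x_k$. The proofs of Lemma 2(b) and (c) apply unchanged in the present setting and give
$$\mu(\varphi_k,x_k)\preceq\mu(f_k,x_k)\preceq\mu(\varphi_k-q_k,x_k)\preceq\mu(\varphi_k,x_k).\tag{13}$$

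On convex functions $\mu$ is equivalent to one of the measures in Theorem 1. This measure is not $\nu_{1,\infty}$. Indeed, for $f_k=z_k$, $x_k=0$ and $\rho=1$ we have $\nu_{1,\infty}(\varphi_k,0)=1/(8k^2)$ and $\nu_{1,\infty}(f_k,0)=\infty$, which would contradict (13).

Since $\partial\varphi_k(x_k)=\partial f_k(x_k)$, the measures $\nu_{\infty,\infty}$ and $\nu_{\infty,1}$ give (i) and (ii). For $\nu_{1,1}$ put $d_k=\|x_k-\hat x_k\|$. Strong convexity gives $\psi_k(x_k)-\psi_k(\hat x_k)\ge\rho d_k^2$. Hence $\rho d_k^2\le\nu_{1,1}(\varphi_k,x_k)\le L'd_k$ if $d_k\le1$, and by convexity $\nu_{1,1}(\varphi_k,x_k)\ge\rho$ if $d_k>1$. This gives (iii). $\square$

## 5 Conclusions

For convex Lipschitz data, a uniform multiplier rule for $f+g\circ h$ leaves exactly four notions of approximate solution. Each asks for an $\varepsilon$-subgradient of norm at most $\delta$, and they differ only in which of the two tolerances may be positive. Under the assumptions of Theorems 2 and 3, the measures with a quantitative rule have the same form. In particular, the formula of [3] and two normalizations characterize the $\varepsilon$-subdifferential up to a rescaling of $\varepsilon$. The nonlinear inner mapping is essential, since linear ones admit a continuum of further notions. The results apply to the restriction of a measure defined on a larger class of functions, but we make no claim about its values on functions that are not Lipschitz.
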